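# Stealthy Sensor Attacks on Watermarked Dissipative Nonlinear Systems: Exact Limits and a Synchronization Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harm a sensor attack can do to a nonlinear control loop when no anomaly detector can beat a random guess by more than $\epsilon$. We consider observable plants $x_{t+1}=f(x_t)+Bu_t+w_t$ with nondegenerate Gaussian disturbances. They run in steady state under a perception-based controller that may add a private Gaussian watermark to its input. The attacker knows the state and rewrites all measurements by an arbitrary causal rule.

For dissipative plants with noise-free sensing and a watermark that excites every state direction, we find the exact worst-case impact as $\epsilon\to0$. Such a loop is secure if and only if two copies of the plant, fed the same closed-loop input and disturbance, synchronize. Without such a watermark no loop is secure. For smooth, uniformly invertible plants that contract outside a ball, the watermarked loop is secure if a Lyapunov exponent is negative and insecure if it is positive, even with noisy sensors. When the exponent is negative, a noise-free image determines the state and the feedback is Lipschitz, we also find the sharp power law between stealthiness and the probability of inducing a small, fixed perception error. Examples show that open-loop stability is neither necessary nor sufficient for security.

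## I. Introduction

A controller that acts on camera images can be misled by anyone able to replace those images. The most serious attacks are those whose forged data look statistically normal, since they never trigger a recovery mechanism. A designer would like to know, for a given plant and controller, the largest damage that any such attack can cause.

Khazraei, Pfister and Pajic [1] posed this problem for nonlinear perception-based loops. They call an attack $\epsilon$-stealthy if no anomaly detector (AD), at any time, has a detection probability exceeding its false alarm probability by more than $\epsilon$. Their attacker shows the controller a *fake state* $e_t$. With exact state knowledge, the gap $s_t$ between the true and fake states evolves as

$$s_{t+1}=f(e_t+s_t)-f(e_t). \tag{1}$$

They give sufficient conditions under which an unstable plant amplifies a small initial gap. They also remark, without proof, that open-loop stability can provide security.

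Sufficient conditions for one attack cannot certify a loop against other attacks. In this work we prove a converse that covers all causal attacks, and we give an attack that matches it. Two facts are responsible.

First, the initial gap need not be small. By randomizing its starting time, the attacker can create any bounded gap at vanishing cost in stealthiness.

Second, for a dissipative plant with noise-free sensing and a full-rank watermark, nothing else is available. As $\epsilon\to0$, every sequence of attacks converges, along a subsequence and in law, to a fake-state attack obeying (1). Security is then decided by the long-run behavior of (1) along the noisy closed-loop trajectory, which can differ greatly from the behavior of $f$ at the operating point.

### A. Related Work

For linear plants, necessary and sufficient conditions for destabilizing attacks against residual-based detectors are known [4], [5]. Detector-independent performance bounds, under a constraint on the divergence rate, appear in [6]. For nonlinear plants, the results closest to ours are those of [1]–[3]. In [2], [3], incremental exponential stability of the closed loop and incremental instability of the plant are shown to suffice for an attack. Attacks that exploit Lie group structure are studied in [7]. These works on nonlinear plants do not bound the impact of all stealthy attacks.

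Watermarking was introduced in [8]. Satchidanandan and Kumar [9] proved for classes of linear plants that it forces an undetected attacker's distortion to have zero average power. This does not by itself constrain the state, since the attack (1) alters the apparent disturbance only once. Our Lemma 4 rests on their observation that the attacker sees the watermark only through its sum with the disturbance. Recent watermarking schemes for nonlinear and vision-based loops [10], [11] analyze replay attacks.

We also borrow from two other areas. From covert communication we take the ideas of hiding a transmission time [12] and of using small zero-mean signals [13]. From random dynamics we take the link between synchronization and Lyapunov exponents [14]–[16], and the role of moment exponents in power laws [15], [17]. Our dynamical estimates adapt arguments of [16], [18], [19] to the feedback setting.

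### B. Paper Contribution and Organization

Under the standing assumptions of Section III, we obtain four results.

1. **Exact impact (Theorem 1).** For every loop, the optimal impact as $\epsilon\to0$ is at least an explicit long-run value of (1). Equality holds for dissipative plants with noise-free sensing and a full-rank watermark.
2. **A necessary and sufficient condition (Theorem 2).** A dissipative plant with noise-free sensing is secure if and only if the watermark has full rank and the loop synchronizes. Necessity holds for all plants and sensors in the model.
3. **A Lyapunov test (Theorem 3).** Consider a smooth, uniformly invertible plant that contracts outside a ball, with a full-rank watermark and possibly noisy sensors. If its Lyapunov exponent $\lambda$ is nonzero, the loop is secure exactly when $\lambda<0$.
4. **The sharp trade-off (Theorem 4).** Suppose also that $\lambda<0$, that a noise-free image determines the state, and that the feedback is Lipschitz. The best probability of causing a perception error above $\alpha$ then scales as $\epsilon^{\min\{1,\kappa/2\}}$, where $\kappa$ is a moment stability index. The exponent is sharp as $\alpha\to0$.

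Section II collects preliminaries and Section III gives the model. Section IV contains the results, and Section V works out two case studies. Section VI lists the cases left open. Theorems 3 and 4 are proved in the Appendix.

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B_R$ for the closed ball of radius $R$ about the origin. Norm conditions on $f$ need only hold after a linear change of state coordinates. $TV$, $KL$ and $\chi^2$ denote total variation distance, Kullback–Leibler divergence and chi-square divergence. The letter $C$ denotes finite constants that may change from line to line.

**Lemma 1** ([21]). *It holds that $2\,TV^2\le KL\le\chi^2$. The KL divergence is convex. For two laws of a sequence, it equals the sum of the expected divergences between the successive conditional laws.*

**Lemma 2** ([22], [23]). *Let $A_0,A_1,\dots$ be a bounded, stationary, ergodic sequence of square matrices. Then $k^{-1}\log\|A_{k-1}\cdots A_0\|$ converges almost surely to a constant $\lambda\in[-\infty,\infty)$. If the matrices also have bounded inverses, then:*

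*(a) Almost surely, the vectors $u$ for which $k^{-1}\log\|A_{k-1}\cdots A_0u\|$ does not tend to $\lambda$ form a proper subspace, which depends measurably on the sequence.*

*(b) If the matrices share a block triangular form, $\lambda$ is the largest of the exponents of the diagonal blocks.*

## III. Modeling the Control Loop Under Attack

### A. Plant and Perception Model

The plant and its sensors are

$$x_{t+1}=f(x_t)+Bu_t+w_t,\qquad y_t=g(x_t,v_t), \tag{2}$$

where $x_t\in\mathbb R^n$ and $f,g$ are continuous. The sequences $w_t\sim\mathcal N(0,\Sigma_w)$, with $\Sigma_w\succ0$, and $v_t$ are i.i.d. and mutually independent.

The sensing model of [1] is $g(x,v)=(G(x),\,C_sx+v)$, where $G$ generates the image. We call the sensing *noise-free* if $g(x,v)=G(x)$. The map $G$ need not be injective.

We call the plant *dissipative* if $\|f(x)\|\le\theta\|x\|+b$ for some $\theta\in(0,1)$ and $b<\infty$. This allows unstable equilibria, multiple attractors and chaos.

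### B. Control Unit

The controller receives $y_t^c$, which equals $y_t$ when there is no attack, and applies

$$u_t=\pi(y^c_t)+\xi_t .$$

Here $\pi$ is continuous. The watermark $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ is an independent i.i.d. sequence known only to the control unit. The controller of [1] has $\Sigma_\xi=0$. We write

$$S=B\Sigma_\xi B^T,\quad \Sigma=S+\Sigma_w,\quad \nu_t=B\xi_t+w_t,\quad \eta_t=B\pi(y_t^c)+\nu_t,$$

so that $x_{t+1}=f(x_t)+\eta_t$. The density of $\mathcal N(0,\Sigma)$ is denoted by $\varphi$. The watermark has *full rank* if $S\succ0$, which requires $\operatorname{rank}B=n$.

The following assumptions hold throughout.

**Assumption 1** (Steady state). The attack-free loop has an invariant state distribution $\mu$ and runs in steady state for $t\in\mathbb Z$, with $\mathbb E\|\pi(y_0)\|<\infty$.

**Assumption 2** (Observability). There is $k_0$ with the following property. Suppose two trajectories $x_t,x_t'$ of $x_{t+1}=f(x_t)+\eta_t$ have the same input sequence $\eta$, and $g(x_t,v_0)$ and $g(x'_t,v_0)$ have the same law for $0\le t\le k_0$. Then $x_0=x_0'$.

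The attack-free state has a continuous, positive transition density. Hence the steady state is ergodic, and $\mu$ has a positive density bounded by $\varphi(0)$.

### C. Attack Modeling

A superscript $a$ marks the true state under attack. An *attack* chooses each $y^c_t$, $t\ge0$, as a measurable function of $(x^a_i,v_i)_{i\le t}$ and of private randomness. The attacker knows the model, the controller and all noise distributions. The AD sees the *record* $(y_t^c,\xi_t)_{t\in\mathbb Z}$.

**Definition 1.** An attack is *$\epsilon$-stealthy* if the laws of the record with and without the attack are within total variation distance $\epsilon$.

This is the notion of [1], for a detector that also knows the watermark.

For a bounded payoff $c(x,y)$, define

$$J(c)=\lim_{\epsilon\downarrow0}\ \sup\ \mathbb E\,c(x^a_T,y^c_T),$$

where the supremum is over all $\epsilon$-stealthy attacks and all times $T\ge0$. The payoff $\mathbf 1\{\|x\|\ge\alpha\}$ gives the probability of being in the unsafe region of [1]. The time $T$ is arbitrary but deterministic. Allowing it to be random would make this payoff trivial, since Gaussian noise eventually carries even the attack-free state out of every ball.

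**Definition 2.** The loop is *secure* if $J(c)$ equals the attack-free value $\mathbb E\,c(x_0,y_0)$ for every bounded continuous $c$.

In a secure loop, a nearly undetectable attack barely changes the distribution of the true state, or its relation to the delivered measurement. This holds however long the attack lasts.

## IV. Conditions for Secure and Attackable Systems

In a *fake-state attack*, the attacker picks an initial fake state and thereafter uses

$$e_{t+1}=f(e_t)+x^a_{t+1}-f(x^a_t),\qquad y_t^c=g(e_t,v_t). \tag{3}$$

Then $e_t$ follows the attack-free closed-loop dynamics, and $s_t=x_t^a-e_t$ obeys (1). This is Attack Strategy I of [1] with exact state knowledge.

Let $\mathbb P_{m,s}$ be the law of this process when $e_0\sim\mathcal N(m,\Sigma)$ and $s_0=s$. Put $m_0=m$ and $m_{t+1}=f(e_t)+B\pi(g(e_t,v_t))$, and let $\mathcal H_t=\sigma(e_i,v_i:0\le i<t)$. Given $\mathcal H_t$, the process from time $t$ onward has law $\mathbb P_{m_t,s_t}$. Define

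$$V(c)=\sup_{R>0}\ \limsup_{k\to\infty}\ \sup_{m,s\in B_R}\ \mathbb E_{m,s}\,c\big(e_k+s_k,\ g(e_k,v_k)\big).$$

This quantity involves no detector and no optimization over strategies. It depends only on the recursion (1) and its initial condition.

### A. The Exact Impact of Stealthy Attacks

**Theorem 1.**

*(a) For every loop and every bounded measurable $c$, it holds that $J(c)\ge V(c)$.*

*(b) Suppose the plant is dissipative, the sensing is noise-free and $S\succ0$. Then*

$$J(c)=V(c)$$

*for every bounded continuous $c$, and also for $c=\mathbf 1\{\|x\|\ge\alpha\}$.*

*Proof of (a).* Assume $|c|\le1$ and fix $\delta\in(0,1/2)$. Choose $R$, integers $k_1<k_2<\cdots$ and points $m^j,s^j\in B_R$ such that the expected payoff at time $k_j$ under $\mathbb P_{m^j,s^j}$ is at least $V(c)-\delta$. Choose $R'$ so that, in steady state, each of $\|\nu_0\|$ and $\|f(x_0)+B\pi(y_0)\|$ exceeds $R'$ with probability at most $\delta$. For large $N$, put $T=k_N$ and $q=N^{-2/3}$.

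*The attack.* The attacker reports honestly, with $e_t=x_t^a$, until it launches. Until then, it makes a trial at each time $t=T-k_j$, $j\le N$. With $\hat m=f(x^a_{t-1})+B\pi(y^c_{t-1})$, it launches with probability $a(x_t^a)$, where

$$a(z)=q\,\mathbf 1\{\|\hat m\|\le R',\ \|z-m^j-s^j\|\le R'\}\,\frac{\varphi(z-m^j-s^j)}{\varphi(z-\hat m)} .$$

We have $a\le Cq$ with $C$ independent of $N$, so $a\le1$ for large $N$. On launching, the attacker sets $e_t=x^a_t-s^j$ and follows (3) forever.

*Impact.* Given the past, $x_t^a$ has density $\varphi(\cdot-\hat m)$. Call a trial eligible if $\|\hat m\|\le R'$. An eligible trial launches with conditional probability $q\,\mathbb P(\|\nu_0\|\le R')\ge q/2$.

Given a launch at trial $j$, the subsequent process has law $\mathbb P_{m^j,s^j}$ conditioned on an event of probability at least $1-\delta$. The conditional payoff at time $T$ is therefore at least $V(c)-3\delta$.

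If there is no launch, the trajectory is the attack-free one. By Markov's inequality, that trajectory has fewer than $N/2$ eligible trials with probability at most $2\delta$. So the probability of no launch is at most $2\delta+(1-q/2)^{N/2}$. Since $Nq\to\infty$, the payoff is at least $V(c)-7\delta-o(1)$.

*Stealthiness.* Reveal $e_t$ to the AD as well, which can only help it. The variables $\xi_{t-1}$, $e_t$, $y_t^c$, taken in this order, have their attack-free conditional laws, with one exception: $e_t$ at a trial.

There, the attack-free density is $\varphi_w(z-\bar m)$, where $\varphi_w$ is the density of $w_0$ and $\bar m=f(e_{t-1})+Bu_{t-1}$. The attack multiplies this density by

$$1-a(z)+a(z+s^j)\,\frac{\varphi_w(z+s^j-\bar m)}{\varphi_w(z-\bar m)} .$$

The resulting $\chi^2$ divergence is at most

$$Cq^2\big(1+\exp((s^j)^T\Sigma_w^{-1}s^j)\big)\le Cq^2 .$$

By convexity, the same KL bound holds after averaging over whether a launch has already occurred. By Lemma 1, the divergence of the entire record is at most $CNq^2=CN^{-1/3}$, and its total variation distance tends to zero. Let $N\to\infty$ and then $\delta\to0$. ∎

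The converse requires three lemmas about arbitrary attacks.

**Lemma 3.** *If the plant is dissipative, every $\epsilon$-stealthy attack satisfies $\mathbb P(\|x_t^a\|\ge\alpha)\le\epsilon+C/\alpha$ for all $t$ and $\alpha>0$. The constant does not depend on the attack.*

*Proof.* Iterating the dissipativity bound into the stationary past gives

$$\|x^a_t\|\le\sum_{i\ge0}\theta^i\big(b+\|\nu_{t-1-i}\|\big)+\sum_{i\ge0}\theta^i\|B\pi(y^c_{t-1-i})\| .$$

The first series has a fixed finite mean. The second is a function of the record and has finite mean without attack. Apply Markov's inequality to each, using Definition 1 for the second. ∎

**Lemma 4.** *Let $S\succ0$, and let $\hat\nu_t=\Sigma S^{-1}B\xi_t$, which the AD knows. Under any attack, the variables $\tilde\nu_t=\hat\nu_t-\nu_t$ are i.i.d. $\mathcal N(0,\Gamma)$ with $\Gamma=\Sigma S^{-1}\Sigma-\Sigma$. The sequence $\tilde\nu$ is independent of the whole process $(x^a,y^c,\nu)$.*

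*Proof.* Since $\operatorname{Cov}(\hat\nu_t,\nu_t)=\Sigma$, the jointly Gaussian vectors $\tilde\nu_t$ and $\nu_t$ are independent, and $\tilde\nu_t$ has covariance $\Gamma$. Fix $t_0\le0$. The process $(x^a,y^c,\nu)$ is a function of $x_{t_0}$, the earlier history, $(\nu_t,v_t)_{t\ge t_0}$ and the attacker's randomness. These are jointly independent of $(\tilde\nu_t)_{t\ge t_0}$. Let $t_0\to-\infty$. ∎

**Lemma 5.** *Let the plant be dissipative and $S\succ0$. Take $\epsilon_j$-stealthy attacks with $\epsilon_j\to0$, and any times $T_j$. Along a subsequence, $(x^a_{T_j+t},y^c_{T_j+t},\nu_{T_j+t})_{t\in\mathbb Z}$ converges in law to a process $(\bar x,\bar y,\bar\nu)$ such that:*

*(i) $\bar x_{t+1}=f(\bar x_t)+\bar\eta_t$ with $\bar\eta_t=B\pi(\bar y_t)+\bar\nu_t$, and $\mathbb P(\|\bar x_t\|>\alpha)\le C/\alpha$ for all $t$;*

*(ii) $\bar\nu_t$ is independent of $\mathcal G_t=\sigma(\bar x_i,\bar y_i:i\le t)$;*

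*(iii) $(\bar y,\bar\nu)$ has the law of the attack-free process $(y,\nu)$.*

*Proof.* Each coordinate is tight, by Lemma 3 and Definition 1. So a subsequence converges in the product topology. Property (i) follows from continuity and Lemma 3. The independence in (ii) holds under every attack and is preserved by weak limits.

For (iii), let $a_t,a'_t$ be finitely supported sequences of vectors. In shifted time, Lemma 4 gives

$$\mathbb E\,e^{\mathrm i\sum_t(a_t^Ty_t^c+a_t'^T\hat\nu_t)}=e^{-\frac12\sum_ta_t'^T\Gamma a'_t}\ \mathbb E\,e^{\mathrm i\sum_t(a_t^Ty_t^c+a_t'^T\nu_t)} .$$

This holds with and without attack. The left side depends only on the record, so it converges to its attack-free value. The Gaussian factor is nonzero. Hence the characteristic functions of $(y^c,\nu)$ converge to their attack-free values. ∎

*Proof of Theorem 1(b).* Choose attacks and times with $\epsilon_j\to0$ whose payoffs tend to $J(c)$, and apply Lemma 5. Then $J(c)=\mathbb E\,c(\bar x_0,\bar y_0)$. This also holds for the indicator payoff, because $\bar x_0$ has a density by (i) and (ii).

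By Assumption 2, the continuous map from an initial state and $k_0$ inputs to these inputs and the $k_0+1$ outputs is injective. It therefore has a Borel inverse. So there is a Borel map $\Psi$ such that, without attack,

$$x_t=\Psi(y_{t-k_0},\dots,y_t,\ \eta_{t-k_0},\dots,\eta_{t-1}).$$

Define $\bar e_t$ by applying $\Psi$ to $(\bar y,\bar\eta)$ in the same way. By (i), $\bar e_t$ is $\mathcal G_t$-measurable. By (iii), $(\bar e,\bar y,\bar\nu)$ has the attack-free law. In particular, almost surely,

$$\bar y_t=G(\bar e_t),\qquad \bar e_{t+1}=f(\bar e_t)+\bar\eta_t .$$

Thus $\bar x_t-\bar e_t$ obeys (1), and the limit is a fake-state attack.

Put

$$m^{(k)}=f(\bar e_{-k-1})+B\pi(\bar y_{-k-1}),\qquad s^{(k)}=f(\bar x_{-k-1})-f(\bar e_{-k-1}).$$

By (i) and (ii), the noises $(\bar\nu_t)_{t\ge-k-1}$ are i.i.d. and independent of $\mathcal G_{-k-1}$. Given that $\sigma$-field, the process from time $-k$ onward therefore has law $\mathbb P_{m^{(k)},s^{(k)}}$. For every bounded measurable $h$,

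$$\mathbb E\,h(\bar x_0,\bar e_0)=\mathbb E\big[\mathbb E_{m^{(k)},s^{(k)}}\,h(e_k+s_k,e_k)\big]. \tag{4}$$

The pairs $(m^{(k)},s^{(k)})$ are tight, by (i) and the stationarity of $(\bar e,\bar y)$. Given $\delta>0$, choose $R$ such that, for each $k$, both lie in $B_R$ with probability at least $1-\delta$. Take $h(x,e)=c(x,G(e))$ and let $k\to\infty$. This gives $J(c)\le V(c)+2\delta\sup|c|$. Let $\delta\to0$ and use part (a). ∎

Part (a) also gives a sufficient condition for attacks of unbounded impact.

**Corollary 1.** *Suppose $\mathbb P_{m,s}(\|e_k+s_k\|\to\infty)>0$ for one pair $(m,s)$. Then for all $\epsilon,\alpha,\delta>0$ there are an $\epsilon$-stealthy attack and a time $T$ with $\mathbb P(\|x_T^a\|\ge\alpha)\ge1-\delta$. For a dissipative plant this conclusion is false.*

*Proof.* Let $h(m,s)$ be the escape probability. By Lévy's zero–one law, $h(m_t,s_t)\to1$ almost surely on the escape event. Hence $\sup h=1$, and $V(\mathbf 1\{\|x\|\ge\alpha\})=1$. Apply Theorem 1(a). The last claim follows from Lemma 3. ∎

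Unlike the conditions of [1]–[3], this needs neither a closed-loop contraction margin nor growth of small gaps. In exchange, the attacker uses the noise statistics and may wait a long time. The last claim confirms the remark of [1] on stability, for dissipative plants and unbounded impact.

### B. Security and Synchronization

**Definition 3.** The loop *synchronizes* if, for all $R,\alpha>0$,

$$\lim_{k\to\infty}\ \sup_{m,s\in B_R}\mathbb P_{m,s}(\|s_k\|>\alpha)=0 .$$

It *synchronizes strongly* if, when (1) is run along the steady-state trajectory, $\sup_{\|s_0\|\le R}\|s_k\|\to0$ in probability for every $R$.

**Theorem 2.**

*(a) If the loop is secure, then $S\succ0$ and the loop synchronizes.*

*(b) For a dissipative plant with noise-free sensing, these two conditions are also sufficient.*

*(c) For a dissipative plant with arbitrary sensor noise, $S\succ0$ and strong synchronization are sufficient.*

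*Proof.* (a) We first establish the following fact.

($\ast$) Let $(x,e)$ be random and independent of $v_0$. Suppose $e\sim\mu$ and $(x,g(e,v_0))$ has the attack-free law of $(x_0,y_0)$. Then, almost surely, the states $x$ and $e$ produce the same measurement law.

To see this, take a bounded continuous $\psi$ and put $h(z)=\mathbb E\,\psi(g(z,v_0))$. Then

$$\mathbb E\big(h(x)-h(e)\big)^2=\mathbb E\,h(x)^2-2\,\mathbb E\big[h(x)\psi(g(e,v_0))\big]+\mathbb E\,h(e)^2=0,$$

because each of the three expectations equals $\int h^2d\mu$. A countable measure-determining family of functions $\psi$ gives ($\ast$).

Now let the loop be secure, and suppose $Sa=0$ for some $a\ne0$. Then $a^Tw_{-1}=a^T\nu_{-1}$ almost surely, so the attacker knows this number at time $0$. It can set $e_0=x_0-s_0$ with

$$s_0=\frac{2\,a^Tw_{-1}}{a^T\Sigma_wa}\,\Sigma_wa,$$

and then follow (3). The apparent disturbance $w_{-1}-s_0$ is a reflection of $w_{-1}$ and has the same law. So the attack is $0$-stealthy, and $e_T\sim\mu$ for all $T$. Security forces $(x_T^a,y_T^c)$ to have the attack-free law for every $T$. By ($\ast$) and Assumption 2, $s_0=0$ almost surely, which is false. Hence $S\succ0$.

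Next, take bounded $(m^j,s^j)$ and $k_j\to\infty$, and fix $i\ge0$. Apply Theorem 1(a) to $c$ and $-c$. By security, the joint law of the true state and delivered measurement at time $k_j+i$, under $\mathbb P_{m^j,s^j}$, converges to the attack-free law. The law of $e$ does not depend on $s^j$. So the same argument with $s^j=0$ shows that the law of $e_{k_j+i}$ converges to $\mu$.

The true and fake states on the window $[k_j,k_j+k_0]$ are therefore tight. In any subsequential limit, the two trajectories have the same inputs and satisfy the hypotheses of ($\ast$) at each time. By Assumption 2 they coincide. Hence $s_{k_j}\to0$ in probability, which proves synchronization.

(b) In the proof of Theorem 1(b), use (4) with $h=\mathbf 1\{\|x-e\|>\alpha\}$. Synchronization and tightness give $\bar x_0=\bar e_0$ almost surely. So $(\bar x_0,\bar y_0)$ has the attack-free law.

(c) Take a limit as in Lemma 5 with $J(c)=\mathbb E\,c(\bar x_0,\bar y_0)$. Let $\bar\phi_k(z)$ be the state reached at time $0$ from state $z$ at time $-k$, under the inputs $\bar\eta$. Define $\phi_k(z)$ likewise from the attack-free inputs.

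Strong synchronization and stationarity give $\sup_{z\in B_R}\|\phi_k(z)-x_0\|\to0$ in probability. By (iii), the diameter of $\bar\phi_k(B_R)$ tends to zero in probability. Since $\bar x_0=\bar\phi_k(\bar x_{-k})$ and the $\bar x_{-k}$ are tight, $\bar\phi_k(0)\to\bar x_0$ in probability. By (iii) again, $(\bar\phi_k(0),\bar y_0)$ and $(\phi_k(0),y_0)$ have the same law. Hence so do their limits $(\bar x_0,\bar y_0)$ and $(x_0,y_0)$. ∎

For $f(x)=Ax$, Theorem 2 says that the loop is secure exactly when $S\succ0$ and $A$ is Schur stable, with or without sensor noise.

**Remark 1.** The proofs of $J\le V$ and of Theorem 2(b), (c) do not use $\Sigma_w\succ0$. They remain valid when $S\succ0$ is replaced by $\operatorname{range}\Sigma_w\subseteq\operatorname{range}S$, using the pseudoinverse of $S$ in Lemma 4. These guarantees thus cover underactuated plants whose disturbances enter through the watermarked inputs.

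### C. A Lyapunov Exponent Test

We call the plant *smooth* if the Jacobian $f'$ exists and is bounded and Lipschitz. A smooth plant is *uniformly invertible* if $f'(x)^{-1}$ exists and is bounded. It *contracts outside a ball* if $\|f'(x)\|\le\theta$ for all $\|x\|\ge R_0$, for some $\theta\in(0,1)$ and $R_0>0$.

Along the attack-free steady-state trajectory $e_t$, define

$$\Phi_k=f'(e_{k-1})\cdots f'(e_0),\qquad \lambda=\lim_{k\to\infty}\tfrac1k\log\|\Phi_k\| .$$

These are open-loop Jacobians evaluated along closed-loop motion. So $\lambda$ depends on the controller and on the watermark power.

**Theorem 3.** *Let the plant be smooth, with arbitrary sensor noise.*

*(a) If the plant is uniformly invertible and $\lambda>0$, the loop does not synchronize and is not secure.*

*(b) If the plant contracts outside a ball, $S\succ0$ and $\lambda<0$, the loop is secure.*

The proof is in Appendix B.

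**Corollary 2.** *Let the plant be smooth and contract outside a ball, with $\|f'\|\le L$ for some $L\ge1$, and let $S\succ0$. The loop is secure if*

$$\varphi(0)\operatorname{vol}(B_{R_0})\log(L/\theta)<\log(1/\theta).$$

*In particular, a strong enough full-rank watermark secures such a plant under any controller satisfying Assumption 1.*

*Proof.* We have $\lambda\le\mathbb E\log\|f'(e_0)\|\le\log\theta+\mu(B_{R_0})\log(L/\theta)$, and the density of $\mu$ is at most $\varphi(0)$. Also, $\varphi(0)\to0$ as $\det\Sigma\to\infty$. ∎

### D. The Trade-off Between Stealthiness and Impact

Suppose the sensing is noise-free and $G$ is injective. An image outside the range of $G$ exposes the attacker, so we consider attacks with $y_t^c=G(e_t)$. The perceived state $e_t$ may be chosen by any causal rule. Define

$$\delta^*(\epsilon,\alpha)=\sup\ \mathbb P\big(\|x_T^a-e_T\|>\alpha\big),$$

where the supremum is over all such $\epsilon$-stealthy attacks and all $T$. Define also

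$$\Lambda(p)=\limsup_{k\to\infty}\tfrac1k\log\mathbb E\|\Phi_k\|^p,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\}.$$

**Theorem 4.** *Assume the hypotheses of Theorem 3(b). Let the sensing be noise-free, with $G$ injective and $\pi\circ G$ Lipschitz. Then $\kappa\in(0,\infty]$. Put $\omega=\min\{1,\kappa/2\}$. For each $\gamma>0$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and all sufficiently small $\epsilon$,*

$$\epsilon^{\omega+\gamma}\le\delta^*(\epsilon,\alpha)\le\epsilon^{\omega-\gamma}.$$

*The upper bound holds for every fixed $\alpha>0$.*

The proof is in Appendix C. An attacker can always obtain $\delta^*\ge\epsilon$ by lying blatantly with probability $\epsilon$. If the products $\Phi_k$ decay exponentially in mean square, no strategy improves on this exponent. If $\kappa<2$ and $\alpha$ is small, the success probability exceeds the detector's advantage by an unbounded factor.

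## V. Case Studies

In both examples $B=I$, $G(x)=x$, $\pi=-f$, $S\succ0$ and $\Sigma=\sigma^2I$. The noiseless closed loop reaches the origin in one step, and the attack-free states are i.i.d. $\mathcal N(0,\sigma^2I)$. Both plants are smooth, uniformly invertible and contract outside a ball.

### A. A Globally Stable Plant That Is Not Secure

Consider a planar damped oscillator whose frequency depends on its amplitude:

$$f(x)=\theta\,\mathrm{Rot}\big(\beta\,\psi(\|x\|^2)\big)\,x,\qquad 0<\theta<1,\quad\beta\ge0 .$$

Here $\mathrm{Rot}(a)$ is rotation by the angle $a$. The function $\psi$ is infinitely differentiable, nonconstant on $[0,\infty)$, and constant for large arguments. Since $\|f(x)\|=\theta\|x\|$, the plant is globally exponentially stable for every $\beta$.

The Jacobian is $\theta$ times a rotation times a shear of size $\tau=2\beta\|x\|^2\psi'(\|x\|^2)$. The singular values $a_1,a_2$ of the shear satisfy $a_1a_2=1$ and $a_1^2+a_2^2=2+\tau^2$. In steady state its orientation is uniform and independent of $\tau$. Hence, for a unit vector $u$, the norm $\|\Phi_ku\|$ is a product of i.i.d. factors.

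Over the unit circle, the mean logarithmic stretch of the shear is $\log\frac{a_1+a_2}2$, and its mean squared stretch is $\frac{a_1^2+a_2^2}2$. Therefore

$$\lambda=\log\theta+\tfrac12\mathbb E\log\big(1+\tfrac{\tau^2}4\big),\qquad \Lambda(2)=2\log\theta+\log\big(1+\tfrac12\mathbb E\tau^2\big).$$

Both increase to infinity with $\beta$. They vanish at values $\beta_2$ and $\beta_1$, respectively, with $0<\beta_1<\beta_2$. There are three regimes:

- For $\beta\le\beta_1$, the loop is secure and $\omega=1$.
- For $\beta_1<\beta<\beta_2$, the loop is secure and $\omega=\kappa/2<1$.
- For $\beta>\beta_2$, the loop is not secure. The mechanism is shear-induced chaos [20].

In the last regime, safety itself is affected. For $k\ge1$, the fake state $e_k\sim\mathcal N(0,\sigma^2I)$ is independent of $s_k$, and $\mathbb P(\|e_k+s\|\ge\alpha)$ is strictly increasing in $\|s\|$. The loop does not synchronize. So by Theorem 1, for every $\alpha>0$, attacks can raise $\mathbb P(\|x^a_T\|\ge\alpha)$ by an amount that stays positive as $\epsilon\to0$.

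### B. An Unstable Plant That Is Secure

Let $f(x)=x/2+\tanh x$ on $\mathbb R$. The operating point is open-loop unstable, since $f'(0)=3/2$. With $Z\sim\mathcal N(0,1)$,

$$\lambda=\mathbb E\log\big(\tfrac12+\operatorname{sech}^2(\sigma Z)\big).$$

As $\sigma$ grows, $\lambda$ decreases strictly from $\log\frac32$ to $\log\frac12$. It therefore vanishes at a unique $\sigma_*$. By Theorem 3, the loop is insecure for $\sigma<\sigma_*$ and secure for $\sigma>\sigma_*$.

When $\Sigma_w<\sigma_*^2$, there is thus a critical watermark variance $\sigma_*^2-\Sigma_w$. Linear plants have no such threshold, since their exponent does not depend on the input.

## VI. Conclusion

For dissipative plants with noise-free sensing and a full-rank watermark, fake-state attacks with a hidden starting time are optimal among all causal attacks as $\epsilon\to0$. Security is then equivalent to synchronization. Under the further assumptions of Theorems 3 and 4, Lyapunov exponents of the open-loop Jacobians give both the threshold and the rate.

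Several cases remain open. With noisy sensors, Theorem 2 leaves a gap between synchronization and strong synchronization, which Theorem 3 closes only for its class of plants and for $\lambda\ne0$. When $S$ is singular, we prove insecurity but only bound $J(c)$. Finally, our attacks use the exact state, so for less informed attackers only the security guarantees carry over.

## Appendix

### A. Auxiliary Lemmas

Throughout the Appendix the plant is smooth. Let $L\ge1$ bound $\|f'\|$, and also $\|(f')^{-1}\|$ when uniform invertibility is assumed. Write $\Phi_{k,i}=f'(e_{k-1})\cdots f'(e_i)$. When the gap plays no role, we write $\mathbb P_m$ for $\mathbb P_{m,s}$. Expectations of Jacobian products without a subscript refer to the steady state $\mathbb P$.

*Change of initial law.* The law $\mu$ is a mixture of Gaussians with covariance $\Sigma$. Hence its density satisfies $\varphi(z-m)/\mu(z)\le C_Re^{C_R\|z\|}$ for $m\in B_R$. It follows that

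$$\sup_{m\in B_R}\mathbb E\,(d\mathbb P_m/d\mathbb P)^q<\infty\qquad\text{for all }q\ge1 . \tag{5}$$

*Diagonal blocks.* Choose a maximal chain $0=\mathcal W_0\subset\mathcal W_1\subset\cdots\subset\mathbb R^n$ of subspaces invariant under every $f'(x)$. A *block* is a space $F=\mathcal W_j\cap\mathcal W_{j-1}^\perp$, with orthogonal projection $\Pi$ and matrices $A(x)=\Pi f'(x)|_F$. By maximality, these matrices have no common invariant subspace other than $0$ and $F$. We write $\hat\Phi$ for their products.

Equation (1) can be written as

$$s_{t+1}=\Big(\int_0^1f'(e_t+\tau s_t)\,d\tau\Big)s_t . \tag{6}$$

If $s_0\in F$, then $s_t\in\mathcal W_j$ for all $t$. The projection $\hat s_t=\Pi s_t$ is multiplied at each step by $\int_0^1A(e_t+\tau s_t)\,d\tau$. Since $f'$ is bounded and Lipschitz,

$$\|\hat s_{t+k}-\hat\Phi_{t+k,t}\,\hat s_t\|\le C_k\|s_t\|\,\|\hat s_t\| . \tag{7}$$

**Lemma 6.** *Let the plant contract outside a ball.*

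*(a) If $\lambda<0$, then $\sup_m\mathbb E_m\|\Phi_k\|^p<1$ for some $k\ge1$ and $p>0$.*

*(b) Let the sensing be noise-free, $0<p<p'$ and $\rho\in[\theta,1]$. If $\mathbb E\|\Phi_k\|^{p'}\le C\rho^{p'k}$ for all $k$, then $\sup_m\mathbb E_m\|\Phi_k\|^p\le C\rho^{pk}$ for all $k$. The same holds for each $\hat\Phi$.*

*Proof.* Let $\tau$ be the first time with $e_\tau\in B_{R_0}$. Then

$$\|\Phi_k\|\le\theta^k\ \text{ if }\tau\ge k,\qquad \|\Phi_k\|\le\theta^\tau L\,\|\Phi_{k,\tau+1}\|\ \text{ if }\tau<k . \tag{8}$$

On $\{\tau<\infty\}$, we have $\|m_{\tau+1}\|\le\max_{e\in B_{R_0}}\|f(e)+B\pi(g(e,v_\tau))\|$. The law of this bound does not depend on $m$, and the bound is a constant for noise-free sensing. Part (b) follows from (8), the Markov property, (5) and Hölder's inequality.

For (a), choose $\rho$ with $\max\{\theta,e^\lambda\}<\rho<1$, and put $Z=\sup_k\rho^{-k}\|\Phi_k\|$. In steady state, $Z$ is almost surely finite. By (5), it is tight under $\mathbb P_m$ uniformly over bounded $m$. By (8), it is tight uniformly over all $m$. Choose $K$ with $\mathbb P_m(Z>K)\le(1-\rho)/(2L)$ for every $m$. Then

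$$\mathbb E_m\|\Phi_k\|^{1/k}\le K^{1/k}\rho+(1-\rho)/2,$$

which is below $1$ for large $k$. Take $p=1/k$. ∎

**Lemma 7.** *Let the plant contract outside a ball, and suppose $\sup_m\mathbb E_m\|\Phi_k\|^p<1$ for some $k$ and $p>0$. Then there is $\rho<1$ such that, for all $m$, $r$ and $t$,*

$$\mathbb E_m\sup_{\|s_0\|\le r}\|s_t\|^p\le C\rho^t\,r^p .$$

*Proof.* Put $D_t=\sup_{\|s_0\|\le r}\|s_t\|$. By (6), $D_{t+k}\le(\|\Phi_{t+k,t}\|+C_kD_t)D_t$. So there are $r_0>0$ and $\rho_1<1$ such that

$$\mathbb E_m[D_{t+k}^p\mid\mathcal H_t]\le\rho_1D_t^p\qquad\text{whenever }D_t\le r_0 .$$

A segment meets $B_{R_0}$ in length at most $2R_0$. Hence

$$\|f(x)-f(e)\|\le\theta\|x-e\|+2LR_0 . \tag{9}$$

This gives $D_{t+i}\le\theta^iD_t+b'$, with $b'=2LR_0/(1-\theta)$. Put $R_1=\max\{4b',r_0\}$, and choose $k'$ with $\theta^{k'}\le\min\{1/4,\ r_0/(2R_1)\}$. There are two further ranges of $D_t$.

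- If $D_t>R_1$, then $D_{t+k'}\le D_t/2$.
- If $r_0<D_t\le R_1$, then $D_{t+i}\le2R_1$ for all $i$, and $D_{t+k'}\le R_1$. With conditional probability at least some $q>0$, not depending on $m_t$, all of $e_t,\dots,e_{t+k'-1}$ lie outside $B_{R_0+2R_1}$. On that event, $D_{t+k'}\le\theta^{k'}R_1\le r_0/2$.

Define

$$W(D)=\min\{D/r_0,1\}^p+\beta D^p,\qquad\text{where }\ \beta R_1^p=q(1-2^{-p})/2 .$$

Let $t_0=0$. Put $t_{j+1}=t_j+k$ if $D_{t_j}\le r_0$, and $t_{j+1}=t_j+k'$ otherwise. In the small, middle and large ranges, the conditional mean of $W(D_{t_{j+1}})$ is at most $W(D_{t_j})$ times, respectively,

$$\rho_1,\qquad 1-\tfrac q2(1-2^{-p}),\qquad \frac{1+\beta2^{-p}R_1^p}{1+\beta R_1^p}.$$

Hence $\mathbb E_mW(D_{t_j})\le\rho_2^jW(r)$ for some $\rho_2<1$. The function $W(D)$ lies between two positive multiples of $D^p$. With $K=\max\{k,k'\}$, we also have $D_t^p\le L^{Kp}\sum_{j\ge\lfloor t/K\rfloor}D_{t_j}^p$. Taking expectations finishes the proof. ∎

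**Lemma 8.** *Fix a block $F$ and $R,p>0$. There is $c_0>0$ with the following property. Let $M$ be any bounded random matrix on $F$ that is a function of $(e_t)_{t\ge0}$ and vanishes unless $e_0\in B_R$. Let $M^{(i)}$ be the same function of $(e_{i+t})_{t\ge0}$. Then, for all $m\in B_R$ and unit $u\in F$,*

$$\sum_{i=0}^{n-1}\mathbb E_m\|M^{(i)}\hat\Phi_iu\|^p\ge c_0\,\mathbb E\|M\|^p,$$

*where the right side is computed in steady state.*

*Proof.* The vectors $A(z_{i-1})\cdots A(z_0)u$, with $0\le i<n$ and arbitrary $z_0,\dots,z_{i-1}$, span $F$. Indeed, their span grows strictly with the maximal product length until it becomes invariant. Hence, for a fixed matrix $Q$ of norm one,

$$\sum_{i<n}\int_{(B_{R'})^i}\|QA(z_{i-1})\cdots A(z_0)u\|^p\,dz>0$$

for large $R'$. By compactness in $(Q,u)$, a single $R'$ and a single positive lower bound work for all pairs.

The joint density of $(e_0,\dots,e_i)$ is bounded below on $(B_{R'})^i\times B_R$, uniformly in $m\in B_R$. Given $e_i$, the matrix $M^{(i)}$ is independent of the earlier states. Apply the bound above with $Q=M^{(i)}/\|M^{(i)}\|$ when $M^{(i)}\neq0$, and integrate over $e_i\in B_R$. Since $\mu$ has a bounded density, the claim follows. ∎

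### B. Proof of Theorem 3

*Part (b).* By (9), the plant is dissipative. Lemmas 6(a) and 7, averaged over $m$, give strong synchronization. Apply Theorem 2(c).

*Part (a).* By Lemma 2(b), some block $F$ has exponent $\lambda$. Let $\mathcal E\subset F$ be the random proper subspace of Lemma 2(a). Choose $R$ such that, in steady state,

$$\mathbb P(m_1\notin B_R)\le\frac{\lambda}{4(\lambda+\log L)} .$$

*Every direction grows at rate $\lambda$.* Apply Lemma 8 with $p=1$, taking $M$ to be $\mathbf 1\{e_0\in B_R\}$ times the orthogonal projection onto $\mathcal E^\perp$. If $M^{(i)}\hat\Phi_iu\ne0$, then $u\notin\mathcal E$. Also $\|M^{(i)}\hat\Phi_iu\|\le L^n$. So $\mathbb P_m(u\notin\mathcal E)$ has a positive lower bound over $m\in B_R$ and $u\ne0$.

By (5) and ergodicity, $m_t\in B_R$ infinitely often under each $\mathbb P_m$. Moreover, $\hat\Phi_tu$ never vanishes. So $\mathbb P_m(u\notin\mathcal E\mid\mathcal H_t)$ does not tend to zero, and Lévy's zero–one law gives $\mathbb P_m(u\notin\mathcal E)=1$. By bounded convergence,

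$$k^{-1}\,\mathbb E_m\log\|\hat\Phi_ku\|\to\lambda .$$

These expectations are continuous in $(m,u)$. By compactness, for $m\in B_R$ and unit $u$ there is a measurable choice $k=k(m,u)$, bounded by some $K$, with $\mathbb E_m\log\|\hat\Phi_ku\|\ge3\lambda k/4$.

*The gap cannot die out.* Suppose the loop synchronizes. Work under $\mathbb P_{0,s}$ for a unit vector $s\in F$, and put $\ell_t=\log\|\hat s_t\|$.

By Hadamard's global inverse theorem, $f$ is a diffeomorphism. The Jacobians of $f^{-1}$ preserve the same chain of subspaces and have norm at most $L$. Applying (6) to $f$ and to $f^{-1}$ gives $|\ell_{t+1}-\ell_t|\le\log L$.

Call a time $t$ good if $m_t\in B_R$ and $\|s_t\|\le r$. By (7), we can fix $r>0$ so that at good times

$$\mathbb E_{0,s}[\ell_{t+k}-\ell_t\mid\mathcal H_t]\ge\lambda k/2,\qquad k=k(m_t,\hat s_t/\|\hat s_t\|).$$

Divide time into consecutive intervals, of this length $k$ when the starting time is good and of length one otherwise. Summing over the intervals that start before $t$ gives

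$$\mathbb E_{0,s}\,\ell_t\ge\frac{\lambda t}2-(\lambda+\log L)\sum_{i<t}\mathbb P_{0,s}(i\text{ is not good})-K\log L .$$

By synchronization, the ergodic theorem and the choice of $R$, the right side is at least $\lambda t/4-o(t)$. On the other hand,

$$\mathbb E_{0,s}\,\ell_t\le t\log L\cdot\mathbb P_{0,s}(\|s_t\|>1)=o(t).$$

This is a contradiction. So the loop does not synchronize, and by Theorem 2(a) it is not secure. ∎

### C. Proof of Theorem 4

Lemma 6(a) and the Markov property give $\Lambda(p)<0$ for some $p>0$. So $\kappa>0$. By Jensen's inequality, $\Lambda<0$ on $(0,\kappa)$.

**Upper bound.** Fix $0<p<\min\{\kappa,2\}$, an $\epsilon$-stealthy attack with $\ell=\log(1/\epsilon)\ge1$, and a time $T$. Put

$$s_t=x_t^a-e_t,\qquad d_t=e_{t+1}-f(e_t)-B\pi(G(e_t))-\nu_t .$$

Then $s_{t+1}=f(e_t+s_t)-f(e_t)-d_t$, and $d_t=0$ without attack.

*The perturbations are small.* The AD can compute $\nu_t+d_t$, and therefore also $d_t-\tilde\nu_t$. By Lemma 4,

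$$\mathbb E\cos\big(a^T(d_t-\tilde\nu_t)\big)=e^{-a^T\Gamma a/2}\,\mathbb E\cos(a^Td_t).$$

Comparing with the attack-free value gives $\mathbb E[1-\cos(a^Td_t)]\le2\epsilon\,e^{a^T\Gamma a/2}$. The average of $1-\cos(a^Td)$ over $a\in B_1$ is at least a positive constant times $\min\{\|d\|^2,1\}$. Hence

$$\mathbb E\min\{\|d_t\|^2,1\}\le C\epsilon\qquad\text{for all }t. \tag{10}$$

For $t\le T$, let $\Omega_t$ be the event that $\|d_i\|\le\ell+T-i$ for all $i<t$. The sequence $\nu$ is i.i.d. Gaussian, and the law of the sequence $\nu+d$ is within total variation $\epsilon$ of it. So

$$\mathbb P(\Omega_T^c)\le\epsilon+2\sum_{j\ge1}\mathbb P\big(\|\nu_0\|>(\ell+j)/2\big)\le C\epsilon .$$

By (10) and Jensen's inequality,

$$\mathbb E\big[\|d_i\|^p;\Omega_{i+1}\big]\le C(\ell+T-i)^p\epsilon^{p/2}.$$

*They do not accumulate.* Let $s^\circ$ be the gap obtained from $(e_t,s_t)$ with the same future noises $\nu$, but with $d_i=0$ for $i\ge t$. These noises are independent of the history up to time $t$. From time $t+1$ onward, this is a fake-state process with initial gap at most $L\|s_t\|$.

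By Lemmas 6(b) and 7, there is a fixed $k$ for which the conditional mean of $\|s^\circ_{t+k}\|^p$ is at most $\|s_t\|^p/4$. Since $f$ and $\pi\circ G$ are Lipschitz,

$$\|s_{t+k}-s^\circ_{t+k}\|\le C\sum_{i=t}^{t+k-1}\|d_i\| .$$

Put $a_t=\mathbb E[\|s_t\|^p;\Omega_t]$. Using $(x+y)^p\le2(x^p+y^p)$, we obtain for $t+k\le T$

$$a_{t+k}\le\tfrac12a_t+C(\ell+T-t)^p\epsilon^{p/2}.$$

Since $a_t=0$ for $t<0$, iterating backward from $T$ gives $a_T\le C\ell^p\epsilon^{p/2}$. Therefore

$$\delta^*(\epsilon,\alpha)\le C\epsilon+C\alpha^{-p}\epsilon^{p/2}\log^p(1/\epsilon).$$

Taking $p$ close to $\min\{\kappa,2\}$ proves the upper bound.

**Lower bound.** Since $\delta^*\ge\epsilon$, we may assume $\kappa<2$. Fix $p\in(\kappa,\kappa+2\gamma)$. The function $\Lambda$ is convex, negative on $(0,\kappa)$ and nonnegative on $(\kappa,\infty)$. It is therefore positive on $(\kappa,\infty)$.

*Choice of a block.* We claim that $\mathbb E\|\hat\Phi_k\|^p$ is unbounded in $k$ for some block $F$. Suppose not, and take $p_1\in(\kappa,p)$. Lemma 6(b) with $\rho=1$ bounds $\mathbb E_m\|\hat\Phi_k\|^{p_1}$ uniformly in $m$ and $k$, for every block.

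Each block entry of $\Phi_k$ is a sum of polynomially many terms. Each term is a product of at most $n$ diagonal-block products, over disjoint time intervals, and at most $n$ bounded factors. By the Markov property, $\mathbb E\|\Phi_k\|^{p_1}$ grows at most polynomially. This contradicts $\Lambda(p_1)>0$ and proves the claim.

For this block, put $M_l=\hat\Phi_l\,\mathbf 1\{e_0,e_{l-1}\in B_{R_0}\}$. Splitting a trajectory at its first and last visits to $B_{R_0}$ gives

$$\mathbb E\|\hat\Phi_k\|^p\le1+\sum_{0\le i\le i'<k}\theta^{p(i+k-1-i')}\,\mathbb E\|M_{i'-i+1}\|^p .$$

The weights have a bounded sum. Hence $\mathbb E\|M_l\|^p$ is unbounded in $l$.

*Amplification of small gaps.* Choose $R\ge R_0$ with $R\ge1+\|f(e)+B\pi(G(e))\|$ for all $e\in B_{R_0}$. Apply Lemma 8 to $M_l$, with $l$ so large that $c_0\mathbb E\|M_l\|^p\ge3n$. For each $m\in B_R$ and unit $u\in F$, there is then a measurable choice of $k$ with $1\le k\le K=l+n$ and

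$$\mathbb E_m\big[\|\hat\Phi_ku\|^p;\ m_k\in B_R\big]\ge3 .$$

For $s_0\in F$, put $Z_t=\|\hat s_t\|^p\,\mathbf 1\{m_t\in B_R\}$. By (7), there is $\alpha_0\in(0,1)$ such that, whenever $\|s_t\|\le\alpha_0$,

$$\mathbb E_{m,s}[Z_{t+k}\mid\mathcal H_t]\ge2Z_t \tag{11}$$

for an $\mathcal H_t$-measurable $k$ between $1$ and $K$. When $Z_t=0$, take $k=1$.

*The attack.* Fix a unit vector $u\in F$ and $r<\alpha_0$. The attacker sets $s_0=\pm ru$ with a private fair sign, puts $e_0=x_0-s_0$, and follows (3). The only change in the record is that the apparent disturbance at time $-1$ is $w_{-1}\mp ru$. The $\chi^2$ divergence of this mixture from $\mathcal N(0,\Sigma_w)$ is

$$\cosh\big(r^2u^T\Sigma_w^{-1}u\big)-1=O(r^4).$$

So the attack is $\epsilon$-stealthy when $r$ is a small constant times $\sqrt\epsilon$.

Given the past and the sign, the process has law $\mathbb P_{m_0,s_0}$ with $m_0=f(x_{-1})+B\pi(G(x_{-1}))-s_0$. Thus $\mathbb EZ_0\ge\mu(B_{R_0})r^p$.

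Let $0=t_0<t_1<\cdots$ be the times obtained by applying (11) repeatedly. Let $\tau$ be the first index with $\|s_{t_\tau}\|>\alpha_0$. Then $2^{-(j\wedge\tau)}Z_{t_{j\wedge\tau}}$ is a submartingale, and $Z_{t_{j\wedge\tau}}\le L^{Kp}$. Hence

$$\mu(B_{R_0})\,r^p\le L^{Kp}\big(\mathbb P(\tau\le j)+2^{-j}\big).$$

For a suitable $j=O(\log(1/r))$, this gives $\mathbb P(\tau\le j)\ge r^p/C$. So some deterministic time $T\le Kj$ satisfies

$$\mathbb P(\|s_T\|>\alpha_0)\ge\frac{\epsilon^{p/2}}{C\log(1/\epsilon)} .$$

Since $p/2<\omega+\gamma$, the lower bound follows. ∎

## References

[1] A. Khazraei, H. Pfister, and M. Pajic, "Attacks on perception-based control systems: Modeling and fundamental limits," arXiv:2206.07150, 2022.

[2] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217, 2022.

[3] A. Khazraei and M. Pajic, "Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks," arXiv:2310.04516, 2023.

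[4] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," *First Workshop on Secure Control Systems*, 2010.

[5] T. Sui, Y. Mo, D. Marelli, X. Sun, and M. Fu, "The vulnerability of cyber-physical system under stealthy attacks," arXiv:2002.01557, 2020.

[6] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[7] R. Alisic and S. Amin, "How sensor attacks transfer across Lie groups," arXiv:2604.03461, 2026.

[8] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Allerton Conference*, 2009.

[9] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017.

[10] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

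[11] A. Parameshwaran, N. Aftabi, A. Hanchate, S. T. S. Bukkapatnam, D. Li, and Y. Wang, "Dynamic watermarking and action-conditioned latent dynamics for secure vision-based controllers," arXiv:2611.07403, 2026.

[12] B. A. Bash, D. Goeckel, and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[13] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[14] L. M. Pecora and T. L. Carroll, "Synchronization in chaotic systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[15] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[16] F. Flandoli, B. Gess, and M. Scheutzow, "Synchronization by noise," *Probab. Theory Related Fields*, vol. 168, 2017.

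[17] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[18] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

[19] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[20] K. K. Lin and L.-S. Young, "Shear-induced chaos," *Nonlinearity*, vol. 21, 2008.

[21] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press.

[22] L. Arnold, *Random Dynamical Systems*. Springer, 1998, ch. 3.

[23] L. Gerencsér, G. Michaletzky, and Z. Orlovits, "Stability of block-triangular stationary random matrices," *Systems Control Lett.*, vol. 57, 2008.
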